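\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\homega}{\hat{\omega}}

\title{Beyond the Convex--Nonconvex Split: A Single-Potential Proof\\
for Multilevel Monte Carlo Compression in Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed training saves communication by compressing gradients. Zukerman, Hamoud and Levy remove the bias of a compressor with a Multilevel Monte Carlo (MLMC) estimator, and their main theorem gives convex and nonconvex rates for the resulting parallel SGD. We derive both rates from one two-line descent inequality, which for convex losses is the usual nonconvex calculation applied to $f(x)+\frac L2\norm{x-x^*}^2$. The proof cites no result. It dispenses with the separate distance recursion of the standard analysis and with the self-bounding or co-coercivity inequality that this recursion needs. Heterogeneous data are covered by the same lines. We also show that the $\mathcal O$ in the published nonconvex rate must hide a dependence on the initial gap, and we make that dependence explicit.
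\end{abstract}

\section{Introduction}
When many machines train one model, sending gradients can cost more than computing them. Compression lowers this cost, but popular compressors such as Top-$k$ are biased, and SGD may diverge if it uses them directly \citep{beznosikov}. \citet{zhl} address this by arranging the compressor in levels and transmitting the rescaled difference between two consecutive levels, chosen at random. The resulting message is unbiased. Their main result, Theorem~4.1 of their paper, states that the method retains the $1/\sqrt{MT}$ rate of SGD on $M$ machines, for convex and for nonconvex losses.

The one obstacle in the analysis is that compression noise grows with $\norm{\nabla f(x_t)}^2$. In the nonconvex case this is harmless: one tracks $f(x_t)$, whose decrease is itself proportional to $\norm{\nabla f(x_t)}^2$. In the convex case one customarily starts again with $\norm{x_t-x^*}^2$. Its decrease has no such term, so an additional inequality must convert the squared gradient into a quantity that can be absorbed.

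We avoid starting again. We keep $f$ in the potential and add $\frac L2\norm{x-x^*}^2$ to it. The decrease of $f$ still pays for the part of the noise that grows with the gradient, and the added term contributes $\la\nabla f(x_t),x_t-x^*\ra$, which bounds the convex error. The two cases then share one recursion, one step-size condition and one tuning. The complete proof consists of Apps.~\ref{app:moments} and~\ref{app:main}.

\subsection{Related Work}
\paragraph{Unbiased Compression Methods.}
The rates in this paper are known. Following QSGD \citep{qsgd}, \citet[Table~1]{stich2020} gives convex and nonconvex rates for arbitrary independent unbiased compressors on heterogeneous data. The factor $1+\omega/M$ below also appears in \citet{horvath}, who build unbiased compressors from biased ones in a different way. Our moment bound, Lemma~\ref{lem:moments}, is the standard one of this literature.

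\paragraph{Short Analyses of SGD.}
The shortest earlier route to the full theorem that we know combines this moment bound with two arguments. One is descent on $f$ (\citealp{ghadimi}; \citealp[Theorem~4.8]{bottou}). The other is a distance recursion \citep{stich2019}, closed by co-coercivity \citep{ghadimi} or by the self-bounding inequality $\norm{\nabla f(x)}^2\le 2L(f(x)-f(x^*))$ \citep{sk}. \citet{zhl} likewise quote two SGD theorems, prove the self-bounding inequality, and perform an absorption in each case.

\paragraph{Potential Functions.}
Applying the descent calculation to a general smooth potential goes back at least to \citet{polyak}. Potentials that mix the function gap with the squared distance are also familiar, often with time-dependent weights \citep{bansal,taylor}. The closest precedent for our convex case is \citet[Section~7]{schmidt}, who combine these two quantities to cancel purely multiplicative noise. \citet[Theorem~3.3]{jin} treats quasar-convex losses with bounded variance by inserting the descent inequality into a distance estimate, and bounds the initial gap as we do.

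In summary, the ingredients are classical. Our contribution is to arrange them, with the fixed weight $L/2$, so that one calculation handles both kinds of noise and both kinds of losses.

\section{Background}
\subsection{Problem Statement}
A server and $M$ machines minimize $f=\frac1M\sum_{i=1}^Mf_i$ over $\R^d$, where $f_i(x)=\E_{z\sim\D_i}[f_i(x,z)]$ is differentiable. Let $x^*$ be a minimizer of $f$, let $x_1$ be the initial point, and write
\[
D=\norm{x_1-x^*},\qquad \Delta_1=f(x_1)-f(x^*),\qquad \bar x_T=\frac1T\sum_{t=1}^Tx_t .
\]
We take $\Delta_1>0$, since otherwise the step-size $0$ gives zero error. The assumptions are those of \citet{zhl}.

\begin{assumption}\label{as:smooth}
There is $L>0$ such that every $f_i$, and hence also $f$, satisfies
$f_i(y)\le f_i(x)+\la\nabla f_i(x),y-x\ra+\frac L2\norm{y-x}^2$ for all $x,y\in\R^d$.
\end{assumption}

\begin{assumption}\label{as:var}
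For all $i$ and $x$, the stochastic gradient $\nabla f_i(x,z)$, $z\sim\D_i$, has mean $\nabla f_i(x)$ and satisfies $\E\norm{\nabla f_i(x,z)-\nabla f_i(x)}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:het}
For all $x$, $\frac1M\sum_{i=1}^M\norm{\nabla f_i(x)-\nabla f(x)}^2\le\xi^2$.
\end{assumption}

Their main theorem concerns the homogeneous setting $f_i=f$, where Assumption~\ref{as:het} holds automatically with $\xi=0$.

\subsection{Multilevel Monte Carlo Compression}
The following compressor is due to \citet{zhl}. It is an instance of the randomized single-term form of MLMC \citep{giles,rhee}.

\begin{definition}\label{def:mlmc}
A \emph{multilevel compressor} is a sequence of maps $C^0,\dots,C^K:\R^d\to\R^d$ with $C^0(v)=0$ and $C^K(v)=v$. Its residuals are $r^l(v)=C^l(v)-C^{l-1}(v)$, $l\in[K]$. The \emph{MLMC estimator} draws $l$ with probability $p^l(v)$ and returns
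\[
Q(v)=r^l(v)/p^l(v).
\]
In the \emph{nonadaptive} version the $p^l$ are fixed and positive. In the \emph{adaptive} version $p^l(v)$ is proportional to $\norm{r^l(v)}$, and is uniform if all residuals vanish.
\end{definition}

If the maps $C^l$ are randomized, their outputs are regarded as drawn before $l$. The rates are expressed through a compression coefficient $\omega\ge0$, namely a number such that
\begin{equation}\label{eq:omega}
\E\norm{Q(v)-v}^2\le\omega\norm{v}^2\qquad\text{for all }v\in\R^d .
\end{equation}
The coefficient $\homega$ of \citet{zhl} equals $\omega$ by their Eq.~(3), while their proof uses it as $\sqrt\omega$. We cover both readings.

\section{Multilevel Monte Carlo Parallel SGD}
Alg.~\ref{alg} describes the method. Its nonadaptive and adaptive versions are Algorithms~2 and~3 of \citet{zhl}.

\begin{algorithm}[ht]
\caption{MLMC-compressed parallel SGD \citep{zhl}}\label{alg}
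\begin{algorithmic}
\STATE \textbf{Input:} initial point $x_1$, step-size $\eta$, MLMC estimator $Q$
\FOR{$t=1,\dots,T$}
\STATE Each machine $i$ draws $z_{t,i}\sim\D_i$ and sends $\tg_{t,i}=Q(\nabla f_i(x_t,z_{t,i}))$, using fresh randomness that is independent across machines
\STATE The server forms $\tg_t=\frac1M\sum_{i=1}^M\tg_{t,i}$ and broadcasts $x_{t+1}=x_t-\eta\tg_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis uses only the first two moments of $\tg_t$. Write $\E_t$ for the expectation conditional on $x_t$, and set
\[
A=1+\frac{\omega}{M},\qquad B=\frac{(1+\omega)\sigma^2+\omega\xi^2}{M}.
\]

\begin{lemma}\label{lem:moments}
Under Assumptions~\ref{as:var}--\ref{as:het}, both versions of Alg.~\ref{alg} satisfy
\[
\E_t\tg_t=\nabla f(x_t),\qquad \E_t\norm{\tg_t}^2\le A\norm{\nabla f(x_t)}^2+B .
\]
\end{lemma}

The proof is in App.~\ref{app:moments}.

\section{Convergence and Parallelization}

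\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:het} hold. Put $R=LD^2$ in the convex case and $R=\Delta_1$ in the nonconvex case. With $\eta=\big(LA+\sqrt{LBT/R}\big)^{-1}$, both versions of Alg.~\ref{alg} satisfy, in these two cases respectively,
\begin{align}
\E[f(\bar x_T)-f(x^*)]&\le\frac{ALD^2}{T}+2D\sqrt{\frac BT},\label{eq:convex}\\
\frac1T\sum_{t=1}^T\E\norm{\nabla f(x_t)}^2&\le\frac{2AL\Delta_1}{T}+4\sqrt{\frac{L\Delta_1B}{T}}.\label{eq:nonconvex}
\end{align}
\end{theorem}

The proof is in App.~\ref{app:main}. To recover the published form, take $\xi=0$. Whether $\omega=\homega$ or $\omega=\homega^2$, we have $A\le2+\homega^2/M$ and $\sqrt{B}\le(\homega+1)\sigma/\sqrt M$. The two bounds are therefore
\begin{equation}\label{eq:published}
\mathcal O\left(\frac{D^2L}{T}+\frac{\homega^2D^2L}{MT}+\frac{(\homega+1)\sigma D}{\sqrt{MT}}\right),\qquad
\mathcal O\left(\frac{\Delta_1L}{T}+\frac{\homega^2\Delta_1L}{MT}+\frac{(\homega+1)\sigma\sqrt{L\Delta_1}}{\sqrt{MT}}\right),
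\end{equation}
with absolute constants. This is Theorem~4.1 of \citet{zhl}, with the factor $\sqrt{\Delta_1}$ made explicit (see Sec.~\ref{sec:gap}). In particular, with the other parameters fixed, the rate is $\mathcal O(1/\sqrt{MT})$ for up to $M=\mathcal O(T)$ machines. For $\xi>0$ and $\omega=\homega^2$, the convention of their proof, $(\homega+1)\sigma$ becomes $(\homega+1)\sigma+\homega\xi$. This is the heterogeneous theorem of their App.~F.4.

\subsection{Dependence on the Initial Gap}\label{sec:gap}
The last term of Eq.~\eqref{eq:published} is printed in \citet{zhl} with $\sqrt L$ in place of $\sqrt{L\Delta_1}$. Substituting their step-size into the preceding line of their proof produces a factor $1+\Delta_1$ in that term, which their $\mathcal O$ must be read as hiding. Since $2\sqrt{\Delta_1}\le1+\Delta_1$, Theorem~\ref{thm:main} implies their statement in this sense. The next lemma, proved in App.~\ref{app:gap}, shows that the printed bound is false with an absolute constant, and that the power $\sqrt{\Delta_1}$ cannot be lowered.

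\begin{lemma}\label{lem:gap}
For every integer $n\ge1$ there is an instance with $L=M=1$, $\omega=\xi=0$, $\sigma=n$, $\Delta_1=n^2/2$ and $T=n^2$ on which every step-size $\eta\ge0$ gives
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla f(x_t)}^2\ge\frac n4,
\qquad\text{whereas}\qquad
\frac{\Delta_1L}{T}+\frac{\sigma\sqrt L}{\sqrt{MT}}=\frac32 .
\]
\end{lemma}

Their nonconvex step-size does not use $\Delta_1$, and ours need not either. Eq.~\eqref{eq:sum} below holds for every $0<\eta\le1/(LA)$, and with $\eta=(LA+\sqrt{LBT})^{-1}$ it gives Eq.~\eqref{eq:nonconvex} with $(1+\Delta_1)/2$ in place of $\sqrt{\Delta_1}$.

\subsection{Comparison with the Standard Proof}
Our proof shares the moment bound and the nonconvex descent step with the standard one. For convex losses, the standard proof adds a second recursion, a self-bounding or co-coercivity lemma, and an absorption. We replace all three by the bound $\Delta_1\le LD^2/2$, which is Assumption~\ref{as:smooth} at the single pair $(x^*,x_1)$.

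One can see that the self-bounding step has been removed by weakening convexity to
$\la\nabla f(x),x-x^*\ra\ge\gamma(f(x)-f(x^*))$ with $0<\gamma\le1$. The distance recursion with self-bounding gives
\[
\E_t\norm{x_{t+1}-x^*}^2\le\norm{x_t-x^*}^2-2\eta(\gamma-\eta LA)\,(f(x_t)-f(x^*))+\eta^2B,
\]
which yields no rate once $\eta\ge\gamma/(LA)$. In our proof only the lower bound on $G$ changes, by the factor $\gamma$. With the same step-size as before, it bounds $\frac1T\sum_t\E[f(x_t)-f(x^*)]$ by $1/\gamma$ times the right side of Eq.~\eqref{eq:convex}. Without compression, this is the rate of \citet{jin}.

\section{Conclusions}
The convergence theorem for MLMC-compressed SGD follows from one moment bound and one descent inequality. The convex and nonconvex cases differ only in whether the potential includes the term $\frac L2\norm{x-x^*}^2$, and adaptive sampling and heterogeneous data affect only the moment bound.

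\begin{thebibliography}{99}

\bibitem[Alistarh et~al.(2017)]{qsgd}
Alistarh, D., Grubic, D., Li, J., Tomioka, R., and Vojnovic, M.
QSGD: Communication-efficient SGD via gradient quantization and encoding.
In \emph{NeurIPS}, 2017.

\bibitem[Bansal \& Gupta(2019)]{bansal}
Bansal, N. and Gupta, A.
Potential-function proofs for gradient methods.
\emph{Theory of Computing}, 15, 2019. arXiv:1712.04581.

\bibitem[Beznosikov et~al.(2023)]{beznosikov}
Beznosikov, A., Horv\'ath, S., Richt\'arik, P., and Safaryan, M.
On biased compression for distributed learning.
\emph{JMLR}, 24, 2023. arXiv:2002.12410.

\bibitem[Bottou et~al.(2018)]{bottou}
Bottou, L., Curtis, F.~E., and Nocedal, J.
Optimization methods for large-scale machine learning.
\emph{SIAM Review}, 60(2):223--311, 2018.

\bibitem[Ghadimi \& Lan(2013)]{ghadimi}
Ghadimi, S. and Lan, G.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
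\emph{SIAM J. Optim.}, 23(4):2341--2368, 2013.

\bibitem[Giles(2015)]{giles}
Giles, M.~B.
Multilevel Monte Carlo methods.
\emph{Acta Numerica}, 24:259--328, 2015.

\bibitem[Horv\'ath \& Richt\'arik(2021)]{horvath}
Horv\'ath, S. and Richt\'arik, P.
A better alternative to error feedback for communication-efficient distributed learning.
In \emph{ICLR}, 2021. arXiv:2006.11077.

\bibitem[Jin(2020)]{jin}
Jin, J.
On the convergence of first order methods for quasar-convex optimization.
arXiv:2010.04937, 2020.

\bibitem[Polyak \& Tsypkin(1973)]{polyak}
Polyak, B.~T. and Tsypkin, Ya.~Z.
Pseudogradient adaptation and training algorithms.
\emph{Automation and Remote Control}, 34, 1973.

\bibitem[Rhee \& Glynn(2015)]{rhee}
Rhee, C.-H. and Glynn, P.~W.
Unbiased estimation with square root convergence for SDE models.
\emph{Operations Research}, 63(5):1026--1043, 2015.

\bibitem[Schmidt \& Le~Roux(2013)]{schmidt}
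Schmidt, M. and Le~Roux, N.
Fast convergence of stochastic gradient descent under a strong growth condition.
arXiv:1308.6370, 2013.

\bibitem[Stich(2019)]{stich2019}
Stich, S.~U.
Unified optimal analysis of the (stochastic) gradient method.
arXiv:1907.04232, 2019.

\bibitem[Stich(2020)]{stich2020}
Stich, S.~U.
On communication compression for distributed optimization on heterogeneous data.
arXiv:2009.02388, 2020.

\bibitem[Stich \& Karimireddy(2020)]{sk}
Stich, S.~U. and Karimireddy, S.~P.
The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates.
\emph{JMLR}, 21, 2020. arXiv:1909.05350.

\bibitem[Taylor \& Bach(2019)]{taylor}
Taylor, A. and Bach, F.
Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions.
In \emph{COLT}, 2019. arXiv:1902.00947.

\bibitem[Zukerman et~al.(2025)]{zhl}
Zukerman, Z., Hamoud, B., and Levy, K.~Y.
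Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning.
In \emph{ICML}, 2025. arXiv:2507.05508.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}
\begin{proof}
In both versions $p^l(v)=0$ only if $r^l(v)=0$, so averaging over the level gives $\E Q(v)=\sum_{l}r^l(v)=v$. Eq.~\eqref{eq:omega} then reads $\E\norm{Q(v)}^2\le(1+\omega)\norm v^2$. Hence, given $x_t$, the message $\tg_{t,i}$ has mean $\nabla f_i(x_t)$ and second moment at most $(1+\omega)(\norm{\nabla f_i(x_t)}^2+\sigma^2)$. Thus $\E_t\tg_t=\nabla f(x_t)$ and
\[
\E_t\norm{\tg_t}^2
\overset{(a)}{\le}\norm{\nabla f(x_t)}^2+\frac1{M^2}\sum_{i=1}^M\left(\omega\norm{\nabla f_i(x_t)}^2+(1+\omega)\sigma^2\right)
\overset{(b)}{\le}A\norm{\nabla f(x_t)}^2+B,
\]
where (a) adds the variances of the conditionally independent messages, and (b) is Assumption~\ref{as:het} in the equivalent form $\frac1M\sum_i\norm{\nabla f_i(x)}^2\le\norm{\nabla f(x)}^2+\xi^2$.
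\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $\theta=0$ in the nonconvex case and $\theta=1$ in the convex case, and define
\[
\Phi(x)=f(x)-f(x^*)+\frac{\theta L}{2}\norm{x-x^*}^2,\qquad
G(x)=\frac{1-\theta}{2}\norm{\nabla f(x)}^2+\theta L\la\nabla f(x),x-x^*\ra .
\]
For $\theta=0$ we have $G=\frac12\norm{\nabla f}^2$ and $\Phi(x_1)=R$. For $\theta=1$, convexity gives $G\ge L(f-f(x^*))$, and Assumption~\ref{as:smooth} with $\nabla f(x^*)=0$ gives $\Phi(x_1)\le LD^2=R$.

For any $0<\eta\le1/(LA)$,
\begin{align*}
\E_t\Phi(x_{t+1})
&\overset{(a)}{\le}\Phi(x_t)-\eta\big\la\nabla f(x_t)+\theta L(x_t-x^*),\nabla f(x_t)\big\ra
+\frac{1+\theta}{2}\,\eta^2L\left(A\norm{\nabla f(x_t)}^2+B\right)\\
&\overset{(b)}{\le}\Phi(x_t)-\eta G(x_t)+\eta^2LB,
\end{align*}
where (a) uses Lemma~\ref{lem:moments} and the inequality of Assumption~\ref{as:smooth}, which $\Phi$ satisfies with constant $(1+\theta)L$, and (b) uses $\eta LA\le1$ and $\theta\le1$. Since $\Phi,G\ge0$, induction on $t$ shows that $\E\Phi(x_t)$ and $\E G(x_t)$ are finite. Taking expectations and summing over $t$ yields
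\begin{equation}\label{eq:sum}
\frac1T\sum_{t=1}^T\E G(x_t)\le\frac{R}{\eta T}+\eta LB .
\end{equation}
For $1/\eta=LA+\sqrt{LBT/R}$, the right side is at most $LAR/T+2\sqrt{LBR/T}$. When $\theta=0$, multiplying by $2$ gives Eq.~\eqref{eq:nonconvex}. When $\theta=1$, dividing by $L$ and using $f(\bar x_T)\le\frac1T\sum_tf(x_t)$ gives Eq.~\eqref{eq:convex}.
\end{proof}

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
This lemma is not used in the proof of Theorem~\ref{thm:main}.
\begin{proof}
Take $d=M=K=1$, so that $Q(v)=v$. Let $f_1(x,z)=x^2/2+zx$ with $z$ uniform on $\{-n,n\}$, and let $x_1=n$. The parameters are as stated, and $a_t=\E\norm{\nabla f(x_t)}^2=\E x_t^2$ satisfies
\[
a_1=n^2,\qquad a_{t+1}=(1-\eta)^2a_t+\eta^2n^2 .
\]
If $\eta\ge1/(2n)$, then $a_t\ge n/4$ for all $t$ by induction, because
\[
(1-\eta)^2\frac n4+\eta^2n^2\ge\frac n4+\eta n\left(\eta n-\frac12\right)\ge\frac n4 .
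\]
If $\eta<1/(2n)$, Bernoulli's inequality gives $a_t\ge(1-\eta)^{2(t-1)}n^2\ge\left(1-\frac{t-1}{n}\right)n^2$. The first $n$ terms alone then sum to at least $n^2(n+1)/2\ge Tn/4$.
\end{proof}

\end{document}
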